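# A Short Proof of the Sample Complexity Bound for PAC Rank Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Busa-Fekete, Szörényi, and Hüllermeier (2014): for the ε-insensitive Copeland order and the maximum rank difference, their algorithm RankEl makes $O(R_1\log(R_1/\delta))$ comparisons in expectation. The proof has two elementary parts. A direct count bounds the number of comparisons in terms of a sum $H$ over all pairs of options, and a change to one row and one column of the preference matrix shows that $H\le 2R_1$. The only concentration result needed is Hoeffding's inequality, and all constants are explicit.

## Introduction

Ranking players from match results, or alternatives from the answers of annotators, requires comparisons that are both noisy and costly. Busa-Fekete, Szörényi, and Hüllermeier (2014), henceforth BSH, formalized this task as *PAC rank elicitation* and proposed the adaptive algorithm RankEl. Their main result (Theorem 10) bounds its expected number of comparisons in terms of a quantity $R_1$, which combines the pairwise gaps with a measure of the stability of the target order.

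In this paper, we prove that theorem for the same algorithm and the same $R_1$. The original argument relates the stopping rule to the stability of the target order (their Lemma 6). It then controls two families of failure events (Lemmas 5 and 9), counts rounds in a time window, and sums a tail bound for the stopping time.

None of these steps is needed. We observe that $R_1$ always contains at least half of the total difficulty of all pairs. One can therefore afford to pay for deciding *every* pair, and the stopping rule drops out of the analysis. After discussing earlier work and recalling the setting, we give the proof in three steps.

## Related work

The closest earlier work is the proof of BSH, which adapts the analysis of LUCB (Kalyanakrishnan et al. 2012). The result is reported in the survey of Bengs et al. (2021), and we know of no other proof. Later work on Copeland winners (Zoghi et al. 2015; Bengs, Haddenhorst, and Hüllermeier 2024) concerns different algorithms and a different goal.

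Deciding on which side of $1/2$ each pairwise mean lies is a thresholding bandit problem. Our $H$ is the complexity measure used for that problem by Locatelli, Gutzeit, and Carpentier (2016).

The techniques of our first step are standard. Drawing the samples in advance and counting the sample sizes with an inaccurate empirical mean is familiar from regret analysis (Lattimore and Szepesvári 2020, Section 4.6 and Lemma 8.2). Similar counts appear in good arm identification (Kano et al. 2019). Solving an inequality by linearizing a logarithm is folklore. What we add is the comparison of $R_1$ with $H$, which makes these techniques sufficient.

## Problem setting and terminology

### PAC rank elicitation setup

There are $K\ge2$ options $o_1,\dots,o_K$. Let $A$ be the set of the $m=K(K-1)$ ordered pairs of distinct indices. Each comparison of $e=(i,j)\in A$ returns an independent copy of a random variable $Y_e\in\{0,\frac12,1\}$ with mean $y_e$. We write $\mathbf Y=[y_{i,j}]$, where $y_{j,i}=1-y_{i,j}$.

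A ranking $\tau$ assigns rank $\tau_i$ to $o_i$, with rank 1 the best. For a strict order $\prec$, let $\mathcal L^{\prec}$ be the set of its linear extensions, that is, the rankings with $\tau_j<\tau_i$ whenever $o_i\prec o_j$. The *maximum rank difference* is
$$d_{\mathcal M}(\tau,\prec)=\min_{\tau'\in\mathcal L^\prec}\max_i|\tau_i-\tau'_i|.$$
Given a positive integer $\rho$ and $\delta\in(0,1)$, the learner seeks a ranking at distance less than $\rho$ from a target order, with confidence $1-\delta$.

### The ranking procedure

For $\epsilon>0$, put
$$d_i^*=\#\{j\ne i: y_{i,j}>\tfrac12+\epsilon\},\qquad s_i^*=\#\{j\ne i:|y_{i,j}-\tfrac12|\le\epsilon\}.$$
The target is the *ε-insensitive Copeland order*, in which $o_i\prec_{\mathbf Y}o_j$ if and only if $d_i^*+s_i^*<d_j^*$.

### The complexity measure

Write $\tilde{\mathbf Y}\in(\mathbf Y)_r$ if, apart from at most $r$ exempt pairs, every $e\in A$ satisfies
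$$y_e<\tfrac12-\epsilon\ \Rightarrow\ \tilde y_e<\tfrac12,\qquad y_e>\tfrac12+\epsilon\ \Rightarrow\ \tilde y_e>\tfrac12 .$$
BSH measure the stability of the target by
$$v(r,\mathbf Y)=\max_{\tilde{\mathbf Y}\in(\mathbf Y)_r}\ \min_{\tau\in\mathcal L^{\prec_{\tilde{\mathbf Y}}}}\ \max_{\mathbf Y':\,\tilde{\mathbf Y}\in(\mathbf Y')_r} d_{\mathcal M}(\tau,\prec_{\mathbf Y'}).$$
Our arguments hold whether or not $\tilde{\mathbf Y}$ and $\mathbf Y'$ are required to be reciprocal.

Let $\Delta_e=|y_e-\frac12|$, and let $\Delta_{(1)}\le\dots\le\Delta_{(m)}$ be these gaps in increasing order. Then
$$r_1=2\max\{r\in[K^2]:v(r,\mathbf Y)<\rho\},\qquad R_1=\sum_{r=1}^{K^2-r_1}(\Delta_{(r)}+\epsilon)^{-2}.$$
We set $\max\emptyset=0$ and omit the undefined terms with $r>m$. Giving those terms positive values would only weaken the bound.

Throughout, $\epsilon<\frac12$ and $\rho\le K-1$. This excludes only degenerate cases: otherwise every ranking is a correct answer for every matrix, $R_1$ is an empty sum, and $\log(R_1/\delta)$ is undefined.

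## The rank elicitation algorithm

RankEl works in rounds, and the first round samples each pair in $A$ once. Define
$$L(t)=\ln\frac{5K^2t^4}{4\delta},\qquad c(n,t)=\sqrt{\frac{L(t)}{2n}}.$$
After round $t$, pair $e$ has $n_e^t$ samples with mean $\bar y_e^t$. Its confidence interval $C_e^t$ is the closed interval with center $\bar y_e^t$ and radius $c_e^t=c(n_e^t,t)$. The pair is *undecided* if $[\frac12-\epsilon,\frac12+\epsilon]\subseteq C_e^t$.

Option $o_i$ has the score interval $[d_i^t,d_i^t+u_i^t]$. Here $d_i^t$ counts the $j$ with $\bar y_{i,j}^t-c_{i,j}^t>\frac12-\epsilon$, and $u_i^t$ counts the $j$ with $(i,j)$ undecided. Options $o_i$ and $o_j$ *overlap* if $d_i^t<d_j^t+u_j^t$ and $d_j^t<d_i^t+u_i^t$. Round $t+1$ samples each undecided pair $(i,j)$ for which $o_i$ overlaps at least $\rho$ other options. If there is no such pair, the algorithm stops and sorts the options by their score intervals.

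Our proof uses only the following property of this sampling strategy.

> **(P)** Every round after the first draws one sample from each member of a nonempty set of currently undecided pairs.

## Complexity analysis

Let $N$ be the total number of comparisons, and put
$$g_e=\Delta_e+\epsilon,\qquad H=\sum_{e\in A}g_e^{-2}.$$
Since $g_e<1$, we have $m\le H$. The two lemmas below are proved in full in the supplementary material.

### Expected sample complexity of RankEl

**Step 1:** A pair $e$ can be undecided only if its estimation error or its confidence radius is at least $g_e/2$. Counting the samples drawn for each of these two reasons gives the first lemma.

**Lemma 1.** *Every sampling strategy with property (P) satisfies $\mathbb E N\le 4H\,L(16H)$.*

**Step 2:** Changing $2(K-1)$ entries of the matrix can send any option to the last place. Hence $r_1$ is at most linear in $K$, whereas the number of pairs is quadratic.

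**Lemma 2.** *We have $r_1\le4K-6$. Consequently, $H\le2R_1$ and $R_1\ge2$.*

**Step 3:** Together, the lemmas give Theorem 10 of BSH.

**Theorem 3.** *For the ε-insensitive Copeland order and the distance $d_{\mathcal M}$, RankEl satisfies*
$$\mathbb E N\le 40R_1\ln\frac{23R_1}{\delta}\le240R_1\ln\frac{R_1}{\delta}.$$

*Proof.* We have $K^2\le2m\le2H\le4R_1$. By Lemmas 1 and 2,
$$\mathbb EN\le 8R_1L(32R_1)\le 8R_1\ln\frac{5\cdot2^{20}R_1^5}{\delta}\le40R_1\ln\frac{23R_1}{\delta}.$$
The second bound follows from $23\le2^5\le(R_1/\delta)^5$. □

**Remark 4.** The sum $R_1$ omits at most $3K-6$ terms of $H$, and these are the smallest ones. Thus $(1-3/K)H\le R_1\le H$, and the bound of BSH hardly depends on $\rho$ when $K$ is large.

One might hope to omit the *hardest* pairs instead. Let $R_1'$ be the sum of $g_e^{-2}$ over the $K^2-r_1$ pairs with the largest gaps. The next statement, which is not part of the proof of Theorem 3, shows that the theorem would be false with $R_1'$ in place of $R_1$.

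**Proposition 5.** *There are fixed $K,\rho,\delta$ and $\mathbf Y$ such that, as $\epsilon\to0$, the quantity $R_1'$ stays bounded while RankEl has $\mathbb EN\ge1/(64\epsilon^2)$.*

## Conclusion and future work

The sample complexity bound for RankEl rests on two facts: only undecided pairs are sampled, and $R_1$ is within a factor of two of $H$. Lemma 1 also covers the Copeland strategy that BSH propose for the number of discordant pairs, since it too has property (P). It remains to find bounds that explain the savings from larger $\rho$ seen in their experiments. By Proposition 5, simply discarding the hardest pairs as in $R_1'$ does not give such a bound.

## Supplementary material

For each pair $e$, draw an infinite i.i.d. sequence of outcomes in advance, and let the algorithm read it in order. Let $\hat y_e(n)$ be the mean of its first $n$ terms. For fixed $n$ and $x>0$, the inequality of Hoeffding (1963) states that
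$$\mathbb P\big(|\hat y_e(n)-y_e|>x\big)\le2\exp(-2nx^2).$$

### Proof of Lemma 1

Call $(e,n)$, with $n\ge1$, *bad* if $|\hat y_e(n)-y_e|>g_e/2$. The number $B$ of bad $(e,n)$ satisfies
$$\mathbb EB\le\sum_{e\in A}\sum_{n\ge1}2\exp(-ng_e^2/2)=\sum_{e\in A}\frac{2}{\exp(g_e^2/2)-1}\le4H.$$

Fix $s\ge1$, and let $M\le ms$ be the number of comparisons made in the first $s$ rounds. Consider one of them, made on pair $e$ in round $t+1\ge2$, and label it $(e,n)$ with $n=n_e^t$. Different comparisons have different labels, and $t\le M$ because no round is empty.

By (P), the interval $C_e^t$ contains both points $\frac12\pm\epsilon$. One of them is at distance $g_e$ from $y_e$, so
$$g_e\le|\hat y_e(n)-y_e|+c(n,t).$$
Unless the label is bad, this gives $c(n,t)\ge g_e/2$, and hence $n\le2g_e^{-2}L(M)$. Counting the first round, the bad labels, and the remaining labels yields
$$M\le m+B+2H\,L(M).$$
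Since $\ln x\le x-1$,
$$2H\,L(M)=2H\,L(16H)+8H\ln\frac{M}{16H}\le2H\,L(16H)+\frac M2-8H.$$
Therefore $M\le4H\,L(16H)+2(m+B-8H)$. The last term has negative expectation, because $m+\mathbb EB\le5H$. Thus $\mathbb EM\le4H\,L(16H)$, and monotone convergence as $s\to\infty$ proves the claim. □

### Proof of Lemma 2

Let $r\ge2(K-1)$, and take $\tilde{\mathbf Y}=\mathbf Y$ in the definition of $v(r,\mathbf Y)$. Given any ranking $\tau$, let $o_a$ be its first option. Obtain $\mathbf Y'$ from $\mathbf Y$ by setting $y'_{a,j}=0$ and $y'_{j,a}=1$ for all $j\ne a$. At most $r$ entries change, so $\mathbf Y\in(\mathbf Y')_r$.

In $\mathbf Y'$ we have $d_a^*+s_a^*=0$ and $d_j^*\ge1$ for all $j\neq a$. Hence $o_a$ is last in every linear extension of $\prec_{\mathbf Y'}$, and $d_{\mathcal M}(\tau,\prec_{\mathbf Y'})=K-1\ge\rho$. This shows $v(r,\mathbf Y)\ge\rho$ for all $r\ge2K-2$, so $r_1\le4K-6$.

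It follows that
$$K^2-r_1\ \ge\ (K-2)^2+2\ =\ \frac m2+\frac{(K-3)(K-4)}2\ \ge\ \frac m2,$$
as $K$ is an integer. So $R_1$ consists of the largest terms of $H$, and includes at least half of the terms. This gives $H\le2R_1$. It also includes at least two terms, each exceeding 1, so $R_1\ge2$. □

### Proof of Proposition 5 (not needed for Theorem 3)

Take $K=23$, $\rho=22$, $\delta=10^{-5}$ and $\epsilon<1/24$. Put $S=\{1,\dots,11\}$ and $W=\{13,\dots,23\}$. The outcomes are Bernoulli, and for $i<j$,
$$y_{i,j}=\begin{cases}1&\text{if } i\in S,\ j\in W,\\ 1/2&\text{if }(i,j)\in\{(11,12),(12,13)\},\\ 13/24&\text{otherwise.}\end{cases}$$
Pairs with one index in $S$ and the other in $W$ are called *cross pairs*.

**The quantity $R_1'$ is bounded.** Let $\tilde{\mathbf Y}\in(\mathbf Y)_{14}$ and $p_i=\#\{j\ne i:\tilde y_{i,j}>\frac12\}$. If $\tilde{\mathbf Y}\in(\mathbf Z)_r$ for a matrix $\mathbf Z$, and $x_i$ of the exempt pairs have first index $i$, then
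$$d_i^*(\mathbf Z)-x_i\le p_i\le d_i^*(\mathbf Z)+s_i^*(\mathbf Z)+x_i,\qquad\sum_ix_i\le r.\tag{1}$$
Let $\tau$ sort the options by decreasing $p_i$, with $o_a$ first and $o_z$ last. We apply (1) three times.

- With $\mathbf Z=\tilde{\mathbf Y}$ and $r=0$, it shows that $\tau$ is a linear extension of $\prec_{\tilde{\mathbf Y}}$.
- With $\mathbf Z=\mathbf Y$, it gives $2(p_a-p_z)\ge p_1+p_2-p_{22}-p_{23}\ge22+21-1-0-14=28$.
- With any $\mathbf Z=\mathbf Y'$ such that $\tilde{\mathbf Y}\in(\mathbf Y')_{14}$, it gives $d_a^*(\mathbf Y')+s_a^*(\mathbf Y')-d_z^*(\mathbf Y')\ge p_a-p_z-14\ge0$.

Thus $o_a\not\prec_{\mathbf Y'}o_z$, and some linear extension of $\prec_{\mathbf Y'}$ places $o_a$ ahead of $o_z$. In that extension $o_a$ is not last and $o_z$ is not first, so $d_{\mathcal M}(\tau,\prec_{\mathbf Y'})\le21$.

Hence $v(14,\mathbf Y)<\rho$, so $r_1\ge28$ and $K^2-r_1\le501$. Since 502 pairs have gap at least $1/24$, we get $R_1'\le501\cdot24^2$.

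**The run is long.** Let $F$ be the event that $|\hat y_e(n)-y_e|\le\frac34c(n,n)$ for all $e$ and $n$. By Hoeffding's inequality,
$$\mathbb P(F^c)\le m\sum_{n\ge1}2\exp(-L(n)/2)\le4(K-1)\sqrt\delta<\tfrac12.$$
Assume $F$. Since $n_e^t\le t$, we always have $y_e\in C_e^t$, and $e$ is undecided whenever $c_e^t\ge4g_e$.

Consider any executed round $t\le1/(32\epsilon^2)$. All radii are at least $(2t)^{-1/2}\ge4\epsilon$, so $(12,11)$ and $(12,13)$ are undecided. Because the confidence intervals contain the true means, no $j\le10$ is counted in $d_{12}^t$, and every $j\ge14$ is counted in $d_{12}^t$ or $u_{12}^t$. The score interval of $o_{12}$ therefore contains $[10,12]$.

We show by induction over these rounds that all pairs $(i,j)$ with $i\ne12$ have a common sample count and a radius $c\ge1/3$. This holds for $t=1$. When it holds, the non-cross pairs among them are undecided, since their $g_e$ is below $1/12$. Cross pairs have deterministic outcomes, which leaves two cases.

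- If $c\ge\frac12+\epsilon$, all cross pairs are undecided. Every $o_i$ with $i\ne12$ has score interval $[0,22]$ and overlaps all other options. All pairs $(i,j)$ with $i\ne12$ are sampled, and their next radius is at least $c/\sqrt2>1/3$.
- If $c<\frac12+\epsilon$, no cross pair is undecided. The score intervals are $[11,22]$ on $S$ and $[0,11]$ on $W$, so no option of $S$ overlaps one of $W$. No pair $(i,j)$ with $i\ne12$ is sampled, and the common radius does not decrease.

This completes the induction. In both cases $o_{12}$ overlaps all 22 other options, so $(12,11)$ is sampled in round $t+1$. Hence $N\ge1/(32\epsilon^2)$ on $F$, and $\mathbb EN\ge1/(64\epsilon^2)$. □
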